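# A Short Proof of the Central Limit Theorem for Sequential Monte Carlo With Multiple Proposals and Control Variates

Claude

*Autonomous unpublished manuscript*

Likelihood-based mixture sequential Monte Carlo draws particles from several proposals and uses control variates both to resample and to estimate. Li, Chen, and Tan (2016) showed that, at a fixed time and with multinomial resampling at every step, its estimator is consistent and asymptotically normal. This article gives a short proof of their theorem. An exact identity replaces the expansion of the likelihood weights, resampling and propagation are treated as one step, and the only central limit theorem imported is that of Lindeberg and Feller. Fewer conditions are also needed. It suffices that the initial sample obeys a law of large numbers and a central limit theorem, that the control variates have a finite nonsingular covariance, and, for normality, that one explicit function per time step is square integrable. The stratified allocation of particles to proposals is accounted for.

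KEY WORDS: Central limit theorem; Control variate; Empirical likelihood; Particle filter; Stratified sampling.

## 1. INTRODUCTION

Sequential Monte Carlo (SMC) approximates the posterior distributions of a state-space model by particles that are repeatedly propagated, weighted, and resampled. Its error is usually described by a central limit theorem (CLT) in the number $N$ of particles. When each weight is a fixed function of its own particle, such results can be found in Chopin (2004), Del Moral (2004), Künsch (2005), and Douc and Moulines (2008). Chan and Lai (2013) obtained one assuming only that the asymptotic variance is finite.

The likelihood-based mixture SMC (LM-SMC) of Li, Chen, and Tan (2016), hereafter LCT, is not of this kind. Following Tan (2004), it adjusts the weights with a vector $\hat\zeta$ fitted to the whole sample, and the adjusted weights drive the resampling. Theorem 2 of LCT shows that the control variates then enter every term of the asymptotic variance with the optimal coefficient.

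The proof in LCT, the only one we know, has three layers. First, $\hat\zeta$ is expanded using a theorem on minimizers of convex processes and a third-order remainder, and the result is substituted into a Taylor expansion of the weights. Second, propagation and resampling are analyzed separately, through four theorems of Douc and Moulines (2008). Third, two recursively defined classes of functions are carried through the induction.

In this article, all three layers are removed. The likelihood weights integrate the control variates to exactly zero, so an integrand can be replaced by its regression residual. On that residual the adjustment is negligible, and only the order of magnitude of $\hat\zeta$ is needed to see this. Given one generation, the particles of the next are independent, so one sampling lemma covers both resampling and propagation. Finally, the induction follows a single sequence of functions. The residual also has mean zero in every stratum. This lets us treat the stratified sampling that the algorithm prescribes, whereas the appendix of LCT computes as if each particle were drawn from the mixture.

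The ingredients have precedents. Merging resampling with propagation is standard (Del Moral 2004; Künsch 2005), as are conditional characteristic functions and truncation (Chopin 2004; Douc and Moulines 2008). The control of $\hat\zeta$ under second moments adapts Owen (1990). For a single sample, the link between calibrated weights and regression appears in Deville and Särndal (1992) and, for stratified mixtures, in Tan (2004). Dependent initial particles are handled by the rank coupling of Hájek (1961). Our contribution is to combine these ideas into a short proof, and each is proved here in the form used.

Section 2 recalls the algorithm and the conditions of LCT. Section 3 states the theorem, and Section 4 concludes. The proof is in the Appendix.

## 2. OVERVIEW OF RELATED BACKGROUND

### 2.1 The LM-SMC Algorithm

Fix the observations and a time $n\ge1$. The posterior density of the path $x_{0:t}$ is
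$$
\pi_t^*(x_{0:t})\propto\pi_t(x_{0:t})=\pi_0(x_0)\prod_{i=1}^t p(x_i|x_{i-1})\,p(y_i|x_i), \tag{1}
$$
and the goal is to estimate $\mu_n=\pi_n^*[h]$. Here and below, $\lambda[f]$ denotes the integral of $f$ under $\lambda$. For a positive auxiliary function $\eta$, let $\tilde\pi_t^*$ be the density proportional to $\tilde\pi_t=\eta\pi_t$, with $\tilde\pi_0=\tilde\pi_0^*=\pi_0$.

At each time there are proposal densities $q_k(x_t|x_{0:t-1})$ with proportions $\alpha_k\ge0$, $k=1,\dots,p$, summing to one. As in LCT, the numbers $N\alpha_k$ are integers. Put $q_\alpha=\sum_k\alpha_kq_k$ and $g=(q_1-q_2,\dots,q_1-q_p)^T$. Starting from particles $\tilde x_0^{(j)}=x_0^{(j)}$, $j=1,\dots,N$, step $t$ is as follows.

1. *Propagation.* Independently of the past, split $\{1,\dots,N\}$ uniformly at random into sets $I_k$ of sizes $N\alpha_k$. Independently for each $j\in I_k$, extend $\tilde x_{0:t-1}^{(j)}$ to $x_{0:t}^{(j)}$ by a draw from $q_k$.

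2. *Weighting.* Set
$$
v_t^{(j)}=\frac{\pi_t}{\tilde\pi_{t-1}\,(q_\alpha+\hat\zeta_t^Tg)}\big(x_{0:t}^{(j)}\big),\qquad
\hat\zeta_t=\operatorname*{argmax}_\zeta\sum_{j=1}^N\log\big\{(q_\alpha+\zeta^Tg)(x_{0:t}^{(j)})\big\}, \tag{2}
$$
where $\zeta$ ranges over the vectors for which all the logarithms are defined.

3. *Resampling.* Draw $N$ particles $\tilde x_{0:t}^{(j)}$ independently from the current ones, with probabilities proportional to $\eta(x_{0:t}^{(j)})v_t^{(j)}$.

The estimator is $\hat\mu_{n,\mathrm{MLE}}=\sum_jh(x_{0:n}^{(j)})v_n^{(j)}/\sum_jv_n^{(j)}$. If there is no unique maximizer, take $\hat\zeta_t=0$, and if all weights vanish, use equal weights. The proof shows that both events have probability tending to zero.

### 2.2 The Weights in Terms of Empirical Measures

Let $Q_t$ and $Q_{t,k}$ be the kernels that extend a path using $q_\alpha$ and $q_k$, so that $Q_tf=\int fq_\alpha\,dx_t$. Define
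$$
\nu_t=\tilde\pi_{t-1}^*q_\alpha,\qquad \nu_{t,k}=\tilde\pi_{t-1}^*q_k,\qquad
w_t=\frac{\pi_t^*}{\nu_t},\qquad \tilde w_t=\frac{\tilde\pi_t^*}{\nu_t},\qquad G_t=\frac{g}{q_\alpha}.
$$
As usual in importance sampling, each numerator is assumed to vanish where its denominator does, and $0/0=0$. Since the $q_k$ are densities, $Q_tG_t=0$, and hence $\nu_t[G_t]=0$.

Let $P_t$ be the empirical measure of the $x_{0:t}^{(j)}$, and put $\hat P_t[f]=P_t[f/(1+\hat\zeta_t^TG_t)]$. By (2), $\hat\zeta_t$ maximizes $P_t[\log(1+\zeta^TG_t)]$. The estimator and the distribution $R_t$ used in resampling are
$$
\hat\mu_{n,\mathrm{MLE}}=\frac{\hat P_n[w_nh]}{\hat P_n[w_n]},\qquad
R_t[f]=\frac{\hat P_t[\tilde w_tf]}{\hat P_t[\tilde w_t]}. \tag{3}
$$

For random measures $\lambda_N$, write $\lambda_N\rightsquigarrow\lambda$ if $\lambda_N[f]\xrightarrow{P}\lambda[f]$ for every $f\in L^1(\lambda)$. Integrable functions may be infinite on a null set, as conditional expectations can be. A fixed $\lambda$-null set therefore has $\lambda_N$-measure zero with probability tending to one, and such sets are ignored below.

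### 2.3 The Conditions and Variances of LCT

A set of measurable functions is *proper* if it is a linear space, contains the constants, and contains every measurable $f$ such that $|f|\le|f'|$ for some member $f'$.

Given a proper set $A_0$, let $A_0'=A_0$ and $W_0'=L^1(\pi_0)$. For $t\ge1$, define the following classes, where each requirement is imposed for both $u=w_t$ and $u=\tilde w_t$:
$$
\begin{aligned}
A_t'&=\{h:\ \nu_t[uh^2]<\infty,\ \ Q_t(u|h|)\in A_{t-1}',\ \ Q_t(u^2h^2)\in W_{t-1}'\},\\
W_t'&=\{h:\ \nu_t[u|h|]<\infty,\ \ Q_t(u^2|h|)\in W_{t-1}'\}.
\end{aligned}
$$
We use three of the conditions of LCT, with their labels.

**(C1)** $P_0\rightsquigarrow\pi_0$, and $\sqrt N(P_0[f]-\pi_0[f])\xrightarrow{\mathcal L}\mathcal N(0,\operatorname{var}_{\pi_0}f)$ for all $f$ in a proper set $A_0$.

**(C2′)** $1\in A_t'$ for $1\le t\le n$.

**(C3)** $\operatorname{var}_{\nu_t}G_t$ is finite and positive definite for $1\le t\le n$.

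LCT also assume finite third moments of $G_t$ (C4), a further integrability condition on its squared coordinates (C5), and $\int g\,dx_t=0$ (C6). The last holds by construction.

The asymptotic variance is defined recursively, starting from the variance $\sigma_{2,0}^2(h)=\operatorname{var}_{\pi_0}h$ in (C1). With $\beta_t(f)=(\operatorname{var}_{\nu_t}G_t)^{-1}\operatorname{cov}_{\nu_t}(G_t,f)$, the recursion is
$$
\begin{aligned}
V_t(f)&=\sigma_{2,t-1}^2(Q_tf)+\tilde\pi_{t-1}^*\big[\operatorname{var}_{q_\alpha}\{f-\beta_t(f)^TG_t\}\big],\\
\sigma_{1,t}^2(h)&=V_t\big(w_t(h-\pi_t^*[h])\big),\\
\sigma_{2,t}^2(h)&=V_t\big(\tilde w_t(h-\tilde\pi_t^*[h])\big)+\operatorname{var}_{\tilde\pi_t^*}h.
\end{aligned} \tag{4}
$$

## 3. THE CENTRAL LIMIT THEOREM FOR LM-SMC

### 3.1 The Regression Residuals

Given $h\in L^1(\pi_n^*)$, define backward in time
$$
f_n=w_n(h-\mu_n),\qquad \phi_{t-1}=Q_tf_t\quad(1\le t\le n),\qquad f_t=\tilde w_t\phi_t\quad(1\le t<n), \tag{5}
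$$
with $\phi_{t-1}=0$ where the integral does not converge absolutely. These definitions give $\nu_tf_t=\int\nu_{t+1}f_{t+1}\,dx_{t+1}$. By Fubini's theorem,
$$
f_t=\frac{\pi_n^*(x_{0:t})\{\mu_t(x_{0:t})-\mu_n\}}{\nu_t(x_{0:t})},\qquad
\nu_t[f_t]=\tilde\pi_{t-1}^*[\phi_{t-1}]=0, \tag{6}
$$
where $\pi_n^*(x_{0:t})$ is the marginal density and $\mu_t(x_{0:t})=E_{\pi_n^*}(h\,|\,x_{0:t})$.

When (C3) holds and $f_t\in L^2(\nu_t)$, put $\beta_{tn}=\beta_t(f_t)$ and $r_t=f_t-\beta_{tn}^TG_t$. This residual satisfies
$$
Q_tr_t=\phi_{t-1},\qquad \nu_{t,k}[r_t]=0\quad(k=1,\dots,p). \tag{7}
$$
The first identity follows from $Q_tG_t=0$. For the second, $r_t$ is orthogonal in $L^2(\nu_t)$ to $1$ and to the coordinates of $G_t$. It is therefore orthogonal to $q_k/q_\alpha=1+\sum_l\alpha_l(q_k-q_l)/q_\alpha$, which lies in their span.

### 3.2 Theoretical Results

**Theorem 1.** *Consider the algorithm of Section 2.1 with $n$ fixed and $N\to\infty$, and assume (C1) and (C3).*

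*(a) For every $h\in L^1(\pi_n^*)$,*
$$
\hat\mu_{n,\mathrm{MLE}}\xrightarrow{P}\mu_n. \tag{8}
$$

*(b) If in addition $f_t\in L^2(\nu_t)$ for $1\le t\le n$ and $\phi_0\in A_0$, then*
$$
\sqrt N(\hat\mu_{n,\mathrm{MLE}}-\mu_n)\xrightarrow{\mathcal L}\mathcal N\big(0,\sigma_{1,n}^2(h)\big), \tag{9}
$$
*and $\sigma_{1,n}^2(h)=\sum_{t=1}^n\nu_t[r_t^2]<\infty$. That is,*
$$
\sigma_{1,n}^2(h)=\sum_{t=1}^n\int
\frac{\big[\pi_n^*(x_{0:t})\{\mu_t(x_{0:t})-\mu_n\}-\beta_{tn}^T\,\tilde\pi_{t-1}^*(x_{0:t-1})\,g(x_t|x_{0:t-1})\big]^2}
{\tilde\pi_{t-1}^*(x_{0:t-1})\,q_\alpha(x_t|x_{0:t-1})}\,dx_{0:t}. \tag{10}
$$

*(c) If (C2′) holds, then $A_n'$ and $W_n'$ are proper, and every $h\in A_n'$ satisfies the hypotheses of (a) and (b).*

The three parts together give every assertion of Theorem 2 of LCT, without (C4) or (C5).

*Remark 1.* For an iid initial sample from $\pi_0$, one may take $A_0=L^2(\pi_0)$, and $\phi_0\in A_0$ follows from $f_1\in L^2(\nu_1)$ by Jensen's inequality. The CLT then needs only (C3) and $\sum_t\nu_t[f_t^2]<\infty$.

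*Remark 2.* Dropping (C4) matters when a proposal serves only as a control variate. Let $\alpha=(1,0)$, $q_1=\mathcal N(0,1)$, and $q_2=\mathcal N(0,s^2)$. For $m>1$, the $m$th absolute moment of $G_t$ is finite exactly when $s^2<m/(m-1)$. Thus for $3/2\le s^2<2$, (C3) holds and (C4) fails.

## 4. SUMMARY

With multinomial resampling at every step, the limit theory of LM-SMC rests on two facts. Each generation is a conditionally independent sample, and the likelihood weights replace an integrand by its regression residual up to $o_p(N^{-1/2})$. Under the conditions of Theorem 1, step $t$ therefore adds $\nu_t[r_t^2]$ to the asymptotic variance. Like the theorem of LCT, the result does not address systematic resampling or adaptive resampling times.

## APPENDIX A: PROOF OF RESULTS

We use the Lindeberg–Feller theorem in the following form (van der Vaart 1998, Proposition 2.27). For each $N$, let $\xi_1,\dots,\xi_N$ be independent with finite variances. If $\sum_j\operatorname{var}\xi_j\to\tau^2$ and $\sum_jE(\xi_j^21_{\{|\xi_j|>\epsilon\}})\to0$ for all $\epsilon>0$, then $\sum_j(\xi_j-E\xi_j)\xrightarrow{\mathcal L}\mathcal N(0,\tau^2)$.

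We also use the conditional Markov inequality $\Pr(\xi>c)\le E\min\{1,E(\xi|\mathcal F)/c\}$ for $\xi\ge0$. It shows that $\xi$ is $o_p(1)$, or $O_p(1)$, whenever $E(\xi|\mathcal F)$ is. Dependence on $N$ is suppressed, and all variables are placed on one probability space.

**Lemma A.1 (Sampling).** *Given a $\sigma$-field $\mathcal F$, let $X^1,\dots,X^N$ be independent with laws $L^1,\dots,L^N$. Let $P$ be their empirical measure, and suppose that $L=N^{-1}\sum_jL^j\rightsquigarrow\nu$. Then:*

*(a) $P\rightsquigarrow\nu$.*

*(b) For $f\in L^2(\nu)$, $Z=\sqrt N(P[f]-L[f])$ is $O_p(1)$.*

*(c) If moreover $N^{-1}\sum_j(L^j[f])^2\xrightarrow{P}b$ and $Y=\sqrt NL[f]\xrightarrow{\mathcal L}\mathcal N(0,s^2)$ for constants $b$ and $s^2$, then*
$$
\sqrt NP[f]\xrightarrow{\mathcal L}\mathcal N(0,\ s^2+\nu[f^2]-b).
$$

*Proof.* For $f\in L^1(\nu)$, split $f$ at the level $|f|=C$ and bound the variance of the bounded part. This gives
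$$
E\big(|P[f]-L[f]|\ \big|\ \mathcal F\big)\le C/\sqrt N+2L\big[|f|1_{\{|f|>C\}}\big]\xrightarrow{P}2\nu\big[|f|1_{\{|f|>C\}}\big].
$$
The limit is arbitrarily small for large $C$, which proves (a). Part (b) follows from $E(Z^2|\mathcal F)\le L[f^2]=O_p(1)$.

For (c), we have
$$
\operatorname{var}(Z|\mathcal F)\xrightarrow{P}\tau^2=\nu[f^2]-b,\qquad
L\big[f^21_{\{|f|>C\}}\big]\xrightarrow{P}\nu\big[f^21_{\{|f|>C\}}\big]\quad(C=1,2,\dots).
$$
Every subsequence has a further subsequence along which these countably many limits hold almost surely. Along it, the Lindeberg–Feller theorem applies conditionally on $\mathcal F$ to $\xi_j=f(X^j)/\sqrt N$. Hence $E(e^{iuZ}|\mathcal F)\xrightarrow{P}e^{-u^2\tau^2/2}$ along the whole sequence. Since $Y$ is $\mathcal F$-measurable, bounded convergence gives
$$
Ee^{iu(Y+Z)}=e^{-u^2\tau^2/2}Ee^{iuY}+o(1)\to e^{-u^2(s^2+\tau^2)/2}.\qquad\square
$$

The next lemma treats the likelihood weights. It assumes no independence.

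**Lemma A.2 (Weighting).** *Let $P$ be the empirical measure of $X^1,\dots,X^N$. Suppose that $P\rightsquigarrow\nu$, that $\nu[GG^T]$ is finite and positive definite, and that $P[G]=O_p(N^{-1/2})$. Then, with probability tending to one, $\ell(\zeta)=P[\log(1+\zeta^TG)]$ has a unique maximizer $\hat\zeta$. The measure $\hat P[f]=P[f/(1+\hat\zeta^TG)]$ satisfies $\hat P\rightsquigarrow\nu$. If $f=r+\beta^TG$ with $r\in L^2(\nu)$ and $\nu[Gr]=0$, then*
$$
\hat P[f]=P[r]+o_p(N^{-1/2}).
$$

*Proof.* Let $M=\max_j|G(X^j)|$. For every $C$,
$$
M^2/N\le C^2/N+P\big[|G|^21_{\{|G|>C\}}\big],
$$
so $M=o_p(\sqrt N)$. The smallest eigenvalue $\kappa$ of $P[GG^T]$ has a positive limit in probability. Hence $\delta=4|P[G]|/\kappa+1/N$ is $O_p(N^{-1/2})$, and $\delta M=o_p(1)$.

Work on the event that $\kappa>0$ and $\delta M<1$. Since $\log(1+u)\le u-u^2/4$ for $|u|<1$,
$$
\ell(\zeta)\le\delta|P[G]|-\kappa\delta^2/4<0=\ell(0)\qquad\text{whenever }|\zeta|=\delta.
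$$
So $\ell$ has a local maximizer $\hat\zeta$ with $|\hat\zeta|<\delta$. By strict concavity, it is the unique global maximizer. The bound
$$
|\hat P[f]-P[f]|\le\frac{\delta M}{1-\delta M}\,P[|f|]
$$
then gives $\hat P\rightsquigarrow\nu$.

The equation $\nabla\ell(\hat\zeta)=0$ says that $\hat P[G]=0$. Also, $P[r]=\hat P[(1+\hat\zeta^TG)r]$ by definition. Together these give the exact identity
$$
\hat P[f]=\hat P[r]=P[r]-\hat\zeta^T\hat P[Gr].
$$
Here $\hat\zeta=O_p(N^{-1/2})$, and $\hat P[Gr]\xrightarrow{P}\nu[Gr]=0$ because $Gr\in L^1(\nu)$. $\square$

Assume (C1) and (C3) from now on, and put $s_t^2=\sum_{i=1}^t\nu_i[r_i^2]$. We prove by induction on $t$ that
$$
P_t\rightsquigarrow\nu_t,\qquad P_t[G_t]=O_p(N^{-1/2}),\qquad \sqrt NP_t[r_t]\xrightarrow{\mathcal L}\mathcal N(0,s_t^2). \tag{A.1}
$$
The third statement is asserted only under the hypotheses of Theorem 1(b). It is never used in proving the first two.

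For an iid initial sample, the case $t=1$ follows from (7) and the ordinary law of large numbers and CLT within each stratum. The next lemma is needed only because (C1) allows other initial samples.

**Lemma A.3 (Initialization).** *Statement (A.1) holds for $t=1$.*

*Proof.* Only indices $k$ with $\alpha_k>0$ are used here, and for them $\nu_{1,k}\le\nu_1/\alpha_k$. Independently for all $j$ and $k$, extend $x_0^{(j)}$ by a draw from $q_k$ to obtain $X^{jk}$. By Lemma A.1(a), the empirical measure $S_k$ of $X^{1k},\dots,X^{Nk}$ satisfies $S_k\rightsquigarrow\nu_{1,k}$.

Independently take iid uniform variables $U_1,\dots,U_N$ on $(0,1)$, with ranks $\rho_j$. Cut $(0,1]$ into consecutive left-open intervals of lengths $\alpha_k$. Let $K_j$ and $K_j'$ index the intervals that contain $\rho_j/N$ and $U_j$, respectively. The $K_j$ form a uniform partition with the required sizes, so $P_1$ may be realized as the empirical measure of the $X^{jK_j}$. Let $P'$ be that of the $X^{jK_j'}$.

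Given the initial sample, the $X^{jK_j'}$ are independent extensions by $q_\alpha$, with average law $P_0Q_1\rightsquigarrow\nu_1$. Since $Q_1G_1=0$, Lemma A.1 gives the first two statements of (A.1) for $P'$. It also gives the third: for $f=r_1$ we have $Y=\sqrt NP_0[\phi_0]$, and $s^2=b=\pi_0[\phi_0^2]$ by (6), (7), and (C1).

It remains to compare $P_1$ with $P'$. The difference $P_1[f]-P'[f]$ is the sum over $k$ of
$$
\Delta_k=N^{-1}\sum_jD_jf(X^{jk}),\qquad D_j=1_{\{K_j=k\}}-1_{\{K_j'=k\}}.
$$
The $D_j$ are exchangeable and independent of $X=(X^{jk})$. Since $\rho_1/N-U_1\xrightarrow{P}0$, we have $d=E|D_1|=ED_1^2\to0$. The number $c=ED_1D_2$ satisfies $|c|\le d$. It also satisfies $c\le1/N$, because
$$
N(d-c)+N^2c=E\Big(\sum_jD_j\Big)^2=N\alpha_k(1-\alpha_k).
$$
Therefore $E(|\Delta_k|\mid X)\le d\,S_k[|f|]$, and
$$
E(N\Delta_k^2\mid X)=(d-c)S_k[f^2]+Nc\,(S_k[f])^2\le2d\,S_k[f^2]+(S_k[f])^2.
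$$
So $\Delta_k$ is $o_p(1)$ for $f\in L^1(\nu_1)$ and $O_p(N^{-1/2})$ for the coordinates of $G_1$. For $f=r_1$ it is $o_p(N^{-1/2})$, since $\nu_{1,k}[r_1]=0$. Thus (A.1) passes from $P'$ to $P_1$. $\square$

**Proof of Theorem 1.** By Lemma A.2, (A.1) at time $t$ implies
$$
\hat P_t\rightsquigarrow\nu_t\qquad\text{and, under the hypotheses of (b),}\qquad \sqrt N\hat P_t[f_t]\xrightarrow{\mathcal L}\mathcal N(0,s_t^2). \tag{A.2}
$$

*The induction step.* Suppose that (A.1) holds at time $t-1\ge1$. By (3) and (A.2), $\hat P_{t-1}[\tilde w_{t-1}]\xrightarrow{P}1$ and $R_{t-1}\rightsquigarrow\tilde\pi_{t-1}^*$.

Let $\mathcal F$ be generated by the history before the resampling at time $t-1$, together with the partition used at time $t$. Given $\mathcal F$, the $x_{0:t}^{(j)}$ are independent, with law $L^j=R_{t-1}Q_{t,k}$ for $j\in I_k$. Their average law is $L=R_{t-1}Q_t$. We have $L\rightsquigarrow\nu_t$, because $Q_t$ maps $L^1(\nu_t)$ into $L^1(\tilde\pi_{t-1}^*)$, and $L[G_t]=0$. Parts (a) and (b) of Lemma A.1 give the first two statements of (A.1).

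For the third, (7) gives $L^j[r_t]=R_{t-1}[Q_{t,k}r_t]\xrightarrow{P}\nu_{t,k}[r_t]=0$ in each of the finitely many strata. By (7), (3), (5), and (A.2),
$$
\sqrt NL[r_t]=\sqrt NR_{t-1}[\phi_{t-1}]=\frac{\sqrt N\hat P_{t-1}[f_{t-1}]}{\hat P_{t-1}[\tilde w_{t-1}]}\xrightarrow{\mathcal L}\mathcal N(0,s_{t-1}^2).
$$
Lemma A.1(c), with $b=0$, completes the induction.

*Parts (a) and (b).* By (3), $\hat\mu_{n,\mathrm{MLE}}-\mu_n=\hat P_n[f_n]/\hat P_n[w_n]$. Since $\nu_n[f_n]=0$ and $\nu_n[w_n]=1$, (A.2) gives (8), and it gives (9) with variance $s_n^2$. By (6), $s_n^2$ is the right side of (10).

To identify $s_n^2$ with the variance defined in (4), use $\tilde\pi_{t-1}^*[\phi_{t-1}]=0$, (7), and the law of total variance:
$$
V_t(f_t)=V_{t-1}(f_{t-1})+\operatorname{var}_{\tilde\pi_{t-1}^*}(Q_tr_t)+\tilde\pi_{t-1}^*[\operatorname{var}_{q_\alpha}r_t]=V_{t-1}(f_{t-1})+\nu_t[r_t^2].
$$
The term $V_{t-1}(f_{t-1})$ is absent for $t=1$. Hence $\sigma_{1,n}^2(h)=V_n(f_n)=s_n^2$.

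*Part (c).* Suppose that $A_{t-1}'$ and $W_{t-1}'$ are proper. Each requirement defining $A_t'$ or $W_t'$ says that a positive linear image of $|h|$ or $h^2$ is finite or lies in a proper set. Such a requirement is preserved under domination and scalar multiplication. It is preserved under addition because $|h+h'|\le|h|+|h'|$ and $(h+h')^2\le2h^2+2h'^2$. Condition (C2′) gives $1\in A_t'$, and the requirements for $1\in W_t'$ are among those for $1\in A_t'$. So both classes are proper, by induction.

Now let $h\in A_n'$. Then $h\in L^1(\pi_n^*)$ and $h-\mu_n\in A_n'$. Suppose that $f_t=u\psi$ with $u\in\{w_t,\tilde w_t\}$ and $\psi\in A_t'$, as is the case for $t=n$. The definition of $A_t'$ gives
$$
Q_t(f_t^2)\in W_{t-1}'\subset L^1(\tilde\pi_{t-1}^*),\qquad |\phi_{t-1}|\le Q_t|f_t|\in A_{t-1}'.
$$
Thus $f_t\in L^2(\nu_t)$ and $\phi_{t-1}\in A_{t-1}'$. By (5), the argument repeats down to $t=1$, where it gives $\phi_0\in A_0$. $\square$

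*Remark A.1.* Theorem 1 also holds if each particle is extended by an independent draw from $q_\alpha$, without stratification. In that case $P_1=P'$ in Lemma A.3, so no comparison is needed. In the induction step, $L^j=L$ for all $j$, and $b=0$ because $L[r_t]\xrightarrow{P}\nu_t[r_t]=0$.
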